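# Dual Principal Component Pursuit without Critical Points: A Short Proof of Global Optimality for the Holistic Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) estimates a subspace from corrupted data by minimizing a sum of unsquared distances. Ding, Zhu, Vidal and Robinson (2021) proved that its global solutions recover the subspace, exactly for clean inliers and approximately for noisy ones, even when the number of outliers is quadratic in the number of inliers. Their analysis locates all critical points and requires uniform concentration of a discontinuous subgradient field. We give a short proof of their deterministic and probabilistic guarantees that needs neither step. It compares the objective at a solution with the objective at the true subspace, and controls random outliers by the maximum of a simple random walk. The argument also weakens the deterministic hypotheses. For $N$ inliers in a subspace of $\mathbb R^D$ of dimension $d$ and codimension $c$, it raises the number of tolerated outliers from order $N^2/(cdD\log^2D)$ to order $N^2/d$.

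## 1. Introduction

Many tasks in machine learning and computer vision require fitting a linear subspace to unreliable data. Some of the points, the *inliers*, lie on or near an unknown subspace $\mathcal S\subset\mathbb R^D$. The others, the *outliers*, carry no information about it. When $d=\dim\mathcal S$ is close to $D$, it is economical to look for $\mathcal S^\perp$, whose dimension is $c=D-d$. Given data $\widetilde x_1,\dots,\widetilde x_L$, the *holistic* DPCP problem is

$$
\min_{B\in\mathbb R^{D\times c},\ B^\top B=I}\ f(B):=\sum_{j=1}^L\|B^\top\widetilde x_j\|. \tag{1}
$$

The main result of Ding et al. (2021) is that every global solution of (1) spans a subspace close to $\mathcal S^\perp$. It has a deterministic form and a probabilistic form (their Theorems 3 and 4), each with a noiseless counterpart (their Theorems 1 and 2).

Their route has three stages. They show that each critical point is either near $\mathcal S^\perp$ or far from it. They exclude the far alternative for global solutions. Finally, they estimate the resulting geometric quantities, and a root of a quartic, under a random model. One of these quantities is the largest norm of a Riemannian subgradient of the outlier term. It is a supremum of discontinuous functions, so the Lipschitz contraction principle does not apply to it.

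**Contributions.** We prove all four theorems from one comparison of objective values (Lemma 1).

- For the deterministic theorems, we integrate the outlier term along one geodesic. No optimality conditions or general position assumptions are needed.
- For the probabilistic theorems, we bound difference quotients of the outlier term at the true subspace (Lemma 2). Clipping treats all scales at once, and Gaussian averaging reduces every codimension to $c=1$. This part uses no subgradients, quartics, nets or entropy estimates, and it does not depend on the deterministic theorems.

Each of our Theorems 1–4 implies the theorem with the same number in Ding et al. (2021). Beyond elementary facts, we use only the textbook symmetrization, contraction and bounded differences inequalities. Their convergence theorem for a subgradient method is a separate result, which we do not treat.

## 2. Related Work

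Lerman & Zhang (2014) studied least absolute deviations with spherically symmetric outliers. They proved global recovery for any fixed outlier fraction, and local optimality with $o(N^2)$ outliers. Differentiating the objective along Grassmannian geodesics, as we do in Section 5.2, is a device of that paper and of Maunu et al. (2019).

Lerman et al. (2015) analyzed the convex relaxation REAPER through the permeance statistic and the total inlier residual. They project the inliers onto the subspace, pay for this with the residual, and compare objective values. Lemma 1 adapts that argument to (1). In a similar spirit, Li et al. (2021) established a local sharpness property of (1).

DPCP is due to Tsakiris & Vidal (2018). The critical point method and the quadratic outlier bound for a single normal vector come from Zhu et al. (2018). They were extended to noise by Ding et al. (2019) and to problem (1) by Ding et al. (2021). The model and geometric quantities below are taken from these papers. So are the inlier estimates of Lemma 3, which we reprove by the usual method.

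The step that appears to be new is Lemma 2, although its ingredients are classical. The linearity of $|w+y|-|w|$ in $y$ for $|y|\le|w|$ is familiar from least absolute deviations regression (Pollard, 1991). The Gaussian identity we use is the standard embedding of Euclidean space into $L_1$.

## 3. Background

Throughout, $1\le d<D$ and $M,N\ge1$. The data are unit vectors: outliers $o_1,\dots,o_M$ and noisy inliers $x_j+e_j$, $1\le j\le N$, decomposed so that $x_j\in\mathcal S$ and $e_j\in\mathcal S^\perp$. Let $\mathbb O(D,k)$ be the set of $D\times k$ matrices with orthonormal columns, and fix a basis $U\in\mathbb O(D,c)$ of $\mathcal S^\perp$. For any matrix or vector $B$ with $D$ rows, put

$$f_O(B):=\sum_{j=1}^M\|B^\top o_j\|.$$

On $\mathbb O(D,c)$, both $f$ and $f_O$ depend only on the span of $B$.

**Principal angles.** For $B\in\mathbb O(D,c)$, take a singular value decomposition $U^\top B=Q_1(\cos\Theta)Q_2^\top$. The diagonal entries $\theta_1,\dots,\theta_c\in[0,\pi/2]$ of $\Theta$ are the principal angles, and $\theta:=\max_i\theta_i$ is the *subspace angle*. The matrix $P_{\mathcal S}BQ_2$ has Gram matrix $\sin^2\Theta$, where $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$. Hence

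$$
BQ_2=UQ_1\cos\Theta+W\sin\Theta, \tag{2}
$$

where the columns of $W$ with $\theta_i>0$ are orthonormal vectors in $\mathcal S$ and the others are zero. In particular,

$$
\|P_{\mathcal S}B\|_F=\|\sin\Theta\|_F,\qquad
\|BQ_2Q_1^\top-U\|_F^2=2\sum_i(1-\cos\theta_i)\le2\|\sin\Theta\|_F^2. \tag{3}
$$

**Standard inequalities.** For bounded $A\subset\mathbb R^m$, let $\mathcal R(A):=\mathbb E\sup_{z\in A}\sum_j\varepsilon_jz_j$, where the $\varepsilon_j$ are independent uniform signs. Clearly $\mathcal R(A+A')=\mathcal R(A)+\mathcal R(A')$. For vectors $y_1,\dots,y_m$ of norm at most one,

$$
\mathcal R\big(\{(v^\top y_j)_j:\|v\|\le1\}\big)=\mathbb E\Big\|\sum_j\varepsilon_jy_j\Big\|\le\sqrt m. \tag{4}
$$

Let $\xi_1,\dots,\xi_m$ be i.i.d., let $\mathcal H$ be a class of functions with values in an interval of length $\ell$, and set

$$Z:=\sup_{h\in\mathcal H}\sum_{j=1}^m\big(h(\xi_j)-\mathbb Eh(\xi_j)\big).$$

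Our classes are continuously parametrized by subsets of Euclidean space, so these suprema are measurable. We use three facts.

- **Symmetrization.** $\mathbb EZ\le2\,\mathbb E\,\mathcal R(\{(h(\xi_j))_j:h\in\mathcal H\})$.
- **Contraction.** Applying a 1-Lipschitz function to each coordinate of the vectors in $A$ does not increase $\mathcal R(A)$.
- **Bounded differences.** $\operatorname{Var}Z\le m\ell^2/4$, and $\mathbb P[Z>\mathbb EZ+t\ell\sqrt m/2]\le e^{-t^2/2}$ for $t>0$.

See Shalev-Shwartz & Ben-David (2014, Lemmas 26.2 and 26.9) and Boucheron et al. (2013, Corollary 3.2 and Theorem 6.2).

## 4. Global Optimality Analysis

We state the results for clean inliers (Section 4.1) and noisy inliers (Section 4.2), and check that they contain those of Ding et al. (2021). The probabilistic statements use their model.

**Definition 1** (Random spherical model). *Fix $0\le\sigma<1$. All points are independent. Each outlier is uniform on the unit sphere of $\mathbb R^D$. Each noisy inlier is the normalized sum of independent vectors with laws $\mathcal N(0,P_{\mathcal S}/d)$ and $\mathcal N(0,\sigma^2I/D)$.*

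Let $F_{k,l}$ be the distribution function of the F-distribution with $(k,l)$ degrees of freedom. Set

$$
\rho:=(1-\sigma)F_{c,d}(1/\sigma),\qquad \delta:=\sqrt\sigma+\sqrt{(1-\sigma)F_{d,c}(\sigma)},
$$

with $\rho=1$ and $\delta=0$ when $\sigma=0$. For $t>0$, set

$$
\kappa:=\sqrt{\frac2{\pi d}}\,\rho-\frac{2+t/2}{\sqrt N},\qquad \Lambda:=\sqrt{cD}\log D+t.
$$

The quantity $\Lambda$ serves only for comparison with earlier results. Since $D\ge2$ and $12\log2>8$,

$$
\sqrt2\,(8+t)<12\Lambda. \tag{5}
$$

### 4.1. Noiseless Setting

**Geometric quantities.** Let $\operatorname{sign}(z)=z/\|z\|$, with $\operatorname{sign}(0)=0$. With $B$ ranging over $\mathbb O(D,c)$, define

$$
c_X:=\frac1N\min_{b\in\mathcal S,\ \|b\|=1}\sum_j|b^\top x_j|,\qquad
\Delta:=\frac{\max_Bf_O(B)-\min_Bf_O(B)}M,
$$

$$
\eta:=\frac1M\sup_B\Big\|(I-BB^\top)\sum_jo_j\operatorname{sign}(o_j^\top B)\Big\|_F.
$$

In the deterministic theorems we assume $c_X>0$, put $\gamma:=M\Delta/(Nc_X)$, and let $a$ be any number with

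$$a\ge\frac{M\eta}{Nc_X}.$$

Ding et al. (2021) use $a=(M\eta+D)/(Nc_X)$.

**Theorem 1.** *If all $e_j=0$ and $a^2+\gamma^2<1$, then every global solution of (1) spans $\mathcal S^\perp$.*

With their choice of $a$, this is their Theorem 1.

**Theorem 2.** *In the random spherical model with $\sigma=0$, suppose that $t>0$ and*

$$
(8+t)\sqrt{2M}<N\kappa. \tag{6}
$$

*Then, with probability at least $1-2e^{-t^2/2}$, every global solution of (1) spans $\mathcal S^\perp$.*

Their Theorem 2 gives probability $1-6e^{-t^2/2}$ under the assumptions $\kappa>0$ and $M((4\sqrt c+t)^2+C_0\Lambda^2)\le N^2\kappa^2$, for some universal constant $C_0$. By (5), these assumptions imply (6) when $C_0=144$. For fixed $t$, and $N$ at least a large multiple of $d$, condition (6) allows $M$ of order $N^2/d$.

### 4.2. Noisy Setting

**Geometric quantities.** The noise enters through

$$
c_E:=\frac1N\max_{B\in\mathbb O(D,c)}\sum_j\|B^\top e_j\|=\frac1N\sum_j\|e_j\|,\qquad r:=\frac{c_E}{c_X},
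$$

where the maximum is attained at $B=U$. The deterministic error bound involves the quartic

$$
q(s):=s^4+(a^2-1)s^2+4ars+4r^2=(as+2r)^2-s^2(1-s^2).
$$

**Theorem 3.** *Suppose that*

$$
a^2+(\gamma+2r)^2<1. \tag{7}
$$

*Then the subspace angle of every global solution of (1) satisfies $\sin\theta\le s$ for every nonnegative root $s$ of $q$. Moreover, $q$ has a root in $[0,1]$ if*

$$
r<\tfrac1{32}\big(\sqrt{a^2+8}-3a\big)^{3/2}\big(\sqrt{a^2+8}+a\big)^{1/2}. \tag{8}
$$

Their Theorem 3 bounds $\sin\theta$ by the smallest nonnegative root of $q$, assuming $a<1$, (8) and $a^2+(\gamma+2r)^2+8r<1$. It follows from Theorem 3, and the term $8r$ can be dropped.

**Theorem 4.** *In the random spherical model, suppose that $t>0$ and (6) holds. Then, with probability at least $1-3e^{-t^2/2}$, every global solution of (1) satisfies*

$$
\sin\theta\le\|\sin\Theta\|_F\le\frac{2\delta+t/\sqrt N}{\kappa-(8+t)\sqrt{2M}/N}. \tag{9}
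$$

Their Theorem 4 asserts that there are universal constants $C_1,\dots,C_4$ with the following property. If $N>c$, $\kappa>0$ and

$$
M\big((8\sqrt{2c}+2t)^2+C_3\Lambda^2\big)\le N^2\Big(\kappa^2-C_4\delta-\frac{16t^2}N-\frac{8t}{\sqrt{dN}}\Big), \tag{10}
$$

then, with probability at least $1-10e^{-t^2/2}$, every global solution satisfies

$$
\sin\theta\le\frac{C_1\delta+25t/\sqrt N}{\kappa-C_2\Lambda\sqrt M/N}. \tag{11}
$$

Take $(C_1,C_2,C_3,C_4)=(2,12,144,1)$. Then (10) gives $12\Lambda\sqrt M<N\kappa$, so the denominator in (11) is positive. By (5), condition (6) holds and (9) implies (11).

## 5. Proofs

### 5.1. Comparing Objective Values

**Lemma 1.** *Every global solution $B$ of (1) satisfies*

$$
Nc_X\|\sin\Theta\|_F\le2Nc_E+f_O(U)-f_O(B).
$$

*Proof.* Let $b_1,\dots,b_c$ be the columns of $B$. The triangle inequality for the vectors $(|b_i^\top x_j|)_{i\le c}$ gives

$$
\sum_j\|B^\top x_j\|\ge\Big(\sum_i\Big(\sum_j|b_i^\top x_j|\Big)^2\Big)^{1/2}\ge Nc_X\|P_{\mathcal S}B\|_F.
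$$

By (3), it follows that $f(B)\ge Nc_X\|\sin\Theta\|_F-Nc_E+f_O(B)$. On the other hand, $f(B)\le f(U)=Nc_E+f_O(U)$. ∎

It remains to bound $f_O(U)-f_O(B)$, the gain on the outliers from leaving the true subspace.

### 5.2. Deterministic Analysis

*Proof of Theorems 1 and 3.* Let $B$ be a global solution. By (2), the path

$$B_\tau=UQ_1\cos(\tau\Theta)+W\sin(\tau\Theta),\qquad0\le\tau\le1,$$

joins $UQ_1$ to $BQ_2$ in $\mathbb O(D,c)$. It satisfies $B_\tau^\top\dot B_\tau=0$ and $\|\dot B_\tau\|_F=\|\Theta\|_F$.

Each function $\tau\mapsto\|B_\tau^\top o_j\|$ is Lipschitz. Being nonnegative, it has derivative zero at any interior zero where it is differentiable. Thus, for almost every $\tau$,

$$
\Big|\frac{d}{d\tau}f_O(B_\tau)\Big|=\Big|\Big\langle(I-B_\tau B_\tau^\top)\sum_jo_j\operatorname{sign}(o_j^\top B_\tau),\ \dot B_\tau\Big\rangle\Big|\le M\eta\|\Theta\|_F.
$$

So $f_O(U)-f_O(B)$ is at most $M\eta\|\Theta\|_F$. It is also at most $M\Delta$. Lemma 1 yields

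$$
\|\sin\Theta\|_F\le2r+\min\{\gamma,\ a\|\Theta\|_F\}. \tag{12}
$$

We may assume $\theta>0$. By (12), $\sin\theta\le2r+\gamma$, so (7) gives $a<\cos\theta\le(\sin\theta)/\theta$. Concavity of the sine gives $\sin\theta_i\ge\theta_i(\sin\theta)/\theta$. Using the other bound in (12), and then $\|\Theta\|_F\ge\theta$, we obtain for every $0\le\phi<\theta$

$$
2r\ge\Big(\frac{\sin\theta}\theta-a\Big)\|\Theta\|_F\ge\sin\theta-a\theta=\int_0^\theta(\cos\psi-a)\,d\psi>\phi(\cos\phi-a)\ge\sin\phi\,(\cos\phi-a).
$$

Hence $a\sin\phi+2r>\sin\phi\cos\phi$, so $q(\sin\phi)>0$. Therefore $q$ has no root in $[0,\sin\theta)$, which is the first claim of Theorem 3. When $r=0$, zero is a root, and Theorem 1 follows.

For the existence of a root, put $R=\sqrt{a^2+8}$. Since $a<1$, there is $\phi\in(0,\pi/2)$ with $\cos\phi=(R+a)/4$. Then $\cos\phi-a=(R-3a)/4$ and $\sin^2\phi=(R+a)(R-3a)/16$. Thus (8) says that $2r<\sin\phi\,(\cos\phi-a)$. This gives $q(\sin\phi)<0\le q(0)$, so $q$ has a root in $[0,1]$. ∎

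### 5.3. Probabilistic Analysis

The next lemma is the source of the quadratic outlier tolerance.

**Lemma 2.** *In the random spherical model, for each $t>0$, with probability at least $1-e^{-t^2/2}$,*

$$
f_O(U)-f_O(B)\le(8+t)\sqrt M\,\|B-U\|_F\qquad\text{for all }B\in\mathbb O(D,c).
$$

*Proof.* For fixed $V\in\mathbb O(D,k)$, define

$$
K(V):=\sup_{B\in\mathbb O(D,k),\ B\ne V}\ \sum_jh_B(o_j),\qquad h_B(o):=\frac{\|V^\top o\|-\|B^\top o\|}{\|B-V\|_F}.
$$

On the unit sphere, $h_B$ takes values in $[-1,1]$, and it has mean zero by rotation invariance. So $K(V)$ has the form $Z$ of Section 3 with $\ell=2$. By bounded differences, $\operatorname{Var}K(V)\le M$, and it suffices to prove $\mathbb EK(U)\le8\sqrt M$.

*Step 1: one column.* Let $V=n$ be a unit vector. For a unit vector $b\ne n$, put $\lambda=1/\|b-n\|$ and $v=\lambda(b-n)$, so that $\|v\|=1$. Write $[w]:=\max\{-1,\min\{1,w\}\}$. If $|y|\le1$, then $|w|-|w+y|$ equals $-y$ for all $w\ge1$ and equals $y$ for all $w\le-1$. It is therefore unchanged when $w$ is replaced by $[w]$. Consequently,

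$$
h_b(o)=|\lambda n^\top o|-|\lambda n^\top o+v^\top o|=\big|[\lambda n^\top o]\big|-\big|[\lambda n^\top o]+v^\top o\big|.
$$

Condition on the outliers and set

$$
A_1=\{([\lambda n^\top o_j])_j:\lambda>0\},\qquad A_2=\{(v^\top o_j)_j:\|v\|\le1\}.
$$

Taking the suprema of the two terms separately and applying contraction,

$$
\mathcal R\big(\{(h_b(o_j))_j:b\}\big)\le\mathcal R(A_1)+\mathcal R(A_1+A_2)=2\mathcal R(A_1)+\mathcal R(A_2).
$$

By (4), $\mathcal R(A_2)\le\sqrt M$.

Permuting coordinates or changing their signs does not affect $\mathcal R(A_1)$. We may thus assume $n^\top o_1\ge\dots\ge n^\top o_M\ge0$. Every vector in $A_1$ is then nonincreasing with entries in $[0,1]$. It is therefore a convex combination of the vectors $(1,\dots,1,0,\dots,0)$, including the zero vector. With $S_i=\varepsilon_1+\dots+\varepsilon_i$ and $S_0=0$, this gives

$$
\mathcal R(A_1)\le\mathbb E\max_{0\le i\le M}S_i\le\mathbb E|S_M|\le\sqrt M.
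$$

The middle inequality is the reflection bound $\mathbb P[\max_iS_i\ge m]\le\mathbb P[|S_M|\ge m]$, summed over integers $m\ge1$. Symmetrization now gives $\mathbb EK(n)\le6\sqrt M$. Also $K(n)\ge0$, as the choice $b=-n$ shows. With the variance bound, we get $\mathbb EK(n)^2\le37M$.

*Step 2: any codimension.* Let $g\sim\mathcal N(0,I_c)$ be independent of the outliers, and put $n_g=Ug/\|g\|$. We have $\|z\|=\sqrt{\pi/2}\,\mathbb E_g|g^\top z|$ for $z\in\mathbb R^c$. Moreover, $\|Ug\|=\|Bg\|=\|g\|$ for $B\in\mathbb O(D,c)$. By homogeneity and Cauchy–Schwarz,

$$
\begin{aligned}
f_O(U)-f_O(B)&=\sqrt{\pi/2}\ \mathbb E_g\big[f_O(Ug)-f_O(Bg)\big]\\
&\le\sqrt{\pi/2}\ \mathbb E_g\big[K(n_g)\,\|(B-U)g\|\big]\\
&\le\sqrt{\pi/2}\ \big(\mathbb E_gK(n_g)^2\big)^{1/2}\,\|B-U\|_F.
\end{aligned}
$$

Divide by $\|B-U\|_F$ and take the supremum over $B$. Jensen's inequality, Fubini's theorem and Step 1 give $\mathbb EK(U)\le\sqrt{37\pi M/2}<8\sqrt M$. ∎

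**Lemma 3.** *In the random spherical model, for each $t>0$, each of the inequalities*

$$
c_X\ge\kappa,\qquad c_E\le\delta+\frac t{2\sqrt N}
$$

*holds with probability at least $1-e^{-t^2/2}$.*

*Proof.* Consider one inlier $x+e$. Before normalization, its components in $\mathcal S$ and $\mathcal S^\perp$ are independent isotropic Gaussians with coordinate variances $1/d+\sigma^2/D$ and $\sigma^2/D$. Hence $\|e\|^2\le\sigma^2Y\|x\|^2$, where $Y$ has distribution function $F_{c,d}$.

Let $p=\mathbb P[\sigma Y>1]=F_{d,c}(\sigma)$. When $\sigma Y\le1$, we have $\|e\|^2\le\sigma$ and $\|x\|\ge\|x\|^2\ge1-\sigma$. Therefore

$$
\mathbb E\|x\|\ge(1-\sigma)(1-p)=\rho,\qquad\mathbb E\|e\|\le\sqrt{\sigma+(1-\sigma)p}\le\delta.
$$

The bound on $c_E$ follows from bounded differences for the single function $\|e\|\in[0,1]$.

The direction $u=x/\|x\|$ is uniform on the unit sphere of $\mathcal S$ and independent of $\|x\|$. For a unit vector $b\in\mathcal S$ and a standard Gaussian vector $g$ in $\mathcal S$,

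$$
\sqrt{2/\pi}=\mathbb E|b^\top g|=\mathbb E\|g\|\cdot\mathbb E|b^\top u|\le\sqrt d\ \mathbb E|b^\top u|.
$$

So $\mathbb E|b^\top x|\ge\sqrt{2/(\pi d)}\,\rho$, and hence $Nc_X\ge N\sqrt{2/(\pi d)}\,\rho-Z$, where

$$
Z=\sup_{b\in\mathcal S,\ \|b\|=1}\sum_j\big(\mathbb E|b^\top x_j|-|b^\top x_j|\big).
$$

Symmetrization, contraction and (4) give $\mathbb EZ\le2\sqrt N$. By bounded differences with $\ell=1$, we have $Z\le(2+t/2)\sqrt N$ with probability at least $1-e^{-t^2/2}$. ∎

*Proof of Theorems 2 and 4.* With probability at least $1-2e^{-t^2/2}$, the conclusion of Lemma 2 holds and $c_X\ge\kappa$. On this event, let $B$ be any global solution. Apply Lemma 2 to $BQ_2Q_1^\top$, which has the same span as $B$. By (3) and Lemma 1,

$$
\big(N\kappa-(8+t)\sqrt{2M}\big)\,\|\sin\Theta\|_F\le2Nc_E.
$$

The factor on the left is positive by (6). If $\sigma=0$, then $c_E=0$, which proves Theorem 2. In general, the bound on $c_E$ in Lemma 3 gives (9) with probability at least $1-3e^{-t^2/2}$, which proves Theorem 4. ∎

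## 6. Conclusions

The global optimality guarantees for holistic DPCP follow from comparing two objective values. In the random model, up to the noise term, leaving the true subspace costs at least order $N/\sqrt d$ per unit distance on the inliers. It gains at most order $\sqrt M$ per unit distance on the outliers. Balancing the two gives the tolerance $M\asymp N^2/d$. The argument does not locate the other critical points, so the analysis of Ding et al. (2021) remains relevant for local algorithms. Whether their algorithmic guarantee extends to this larger range of $M$ is a natural next question.

## References

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Ding, T., Zhu, Z., Ding, T., Yang, Y., Vidal, R., Tsakiris, M. C., and Robinson, D. P. Noisy dual principal component pursuit. In *International Conference on Machine Learning*, 2019.

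Ding, T., Zhu, Z., Vidal, R., and Robinson, D. P. Dual principal component pursuit for robust subspace learning: Theory and algorithms for a holistic approach. In *International Conference on Machine Learning*, PMLR 139:2739–2748, 2021.

Lerman, G. and Zhang, T. $\ell_p$-recovery of the most significant subspace among multiple subspaces with outliers. *Constructive Approximation*, 40:329–385, 2014.

Lerman, G., McCoy, M. B., Tropp, J. A., and Zhang, T. Robust computation of linear models by convex relaxation. *Foundations of Computational Mathematics*, 15(2):363–410, 2015.

Li, X., Chen, S., Deng, Z., Qu, Q., Zhu, Z., and So, A. M.-C. Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods. *SIAM Journal on Optimization*, 31(3):1605–1634, 2021.

Maunu, T., Zhang, T., and Lerman, G. A well-tempered landscape for non-convex robust subspace recovery. *Journal of Machine Learning Research*, 20(37):1–59, 2019.

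Pollard, D. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7(2):186–199, 1991.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Tsakiris, M. C. and Vidal, R. Dual principal component pursuit. *Journal of Machine Learning Research*, 19(1):684–732, 2018.

Zhu, Z., Wang, Y., Robinson, D. P., Naiman, D., Vidal, R., and Tsakiris, M. C. Dual principal component pursuit: Improved analysis and efficient algorithms. In *Neural Information Processing Systems*, 2018. Extended version: arXiv:1812.09924.
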